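# Limits of the Strong Expansion Condition for Comparison Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** The comparison tree answers nearest neighbor queries from triplet comparisons alone. Haghiri, Ghoshdastidar and von Luxburg (2017) bounded its height and its error in terms of the square of the strong expansion rate $\tilde c$ of the data, and asked whether $\tilde c$ is small for samples from nice spaces. We show that it almost never is. If the space contains one smooth patch of dimension at least two whose curvature is not constant, then a sample of $n$ points has $\tilde c=\Theta(n)$, the largest possible order. Among closed Riemannian manifolds only the round sphere avoids a linear rate, and among smooth strictly convex norms only the Euclidean ones do. In those cases $\tilde c=\Theta(\log n)$. We also determine the best possible dependence on $\tilde c$. In the absence of ties, one factor of $\tilde c$ can be removed from both bounds, and an example shows that the other cannot.

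## 1 INTRODUCTION

Suppose that $n$ objects lie in a metric space $(\mathcal X,d)$ whose distances are hidden, and that the only available operation is the **triplet comparison**, which tells whether
$$d(z,x)\le d(z,y).$$
The generalized hyperplane tree of Uhlmann (1991) can be built and searched with this operation alone. Haghiri et al. (2017) analyzed it with random pivots, under the name comparison tree. They proved a height bound of order $\tilde c^2\log n$ and an error bound that is also proportional to $\tilde c^2$. Here $\tilde c$ is the *strong expansion rate*: the expansion rate of Karger and Ruhl (2002), maximized over the subsets that splits can cut out. They asked whether their conditions hold with small constants for a sample from a nice metric or Euclidean space.

Conditions on many subsets at once also appear in Ram and Gray (2013) and Kazemi et al. (2018). More is known about the ordinary expansion rate. A single outlier can make it linear (Curtin et al., 2015), while a minimized version of it is bounded in every finite-dimensional normed space (Elkin and Kurlin, 2021). Later work on comparison trees controls the diameters of Euclidean cells (Haghiri et al., 2018). Lower bounds for searching by comparisons are known in terms of the disorder constant (Tschopp and Diggavi, 2009) and of the ordinary expansion rate $c$, where a $c$-ary hierarchy forces order $c\log n/\log c$ comparisons (Karbasi et al., 2011). We know of no earlier estimate of $\tilde c$ for a sample, and of no improvement of the factor $\tilde c^2$.

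Our first contribution answers the question about samples. For data on a manifold, a sublinear $\tilde c$ forces constant curvature. The reason is that a curved bisector lets a ray leave a half-space and enter it again. A few further splits then produce a node in which one point is cut off from a constant fraction of the data. Thus the splitting rule creates an outlier even when the sample has none. The existing guarantees are therefore vacuous on a non-spherical ellipsoid, on a torus, on the Swiss roll, and in $\ell_p$ for $1<p<\infty$, $p\ne2$. The fact that flat bisectors characterize constant curvature is classical (Busemann, 1955; Beem, 1975). What is new is that any departure from flatness, however slight, gives a finite sample the worst possible order of $\tilde c$.

Our second contribution settles the dependence on $\tilde c$ for data without ties. The worst-case height is of order $\tilde c\log(n/n_0)$ for leaf size $n_0$, with no saving of $\log\tilde c$. The worst-case error is linear in $\tilde c$ as well.

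## 2 COMPARISON TREE

Let $S\subseteq\mathcal X$ have $n$ points, and fix a leaf size $1\le n_0<n$. **The construction** starts with the node $S$. A node $A$ with more than $n_0$ points draws two distinct pivots $a,b\in A$ uniformly. Its children are $A\cap H(a,b)$ and $A\setminus H(a,b)$, where
$$H(a,b)=\{z: d(z,a)\le d(z,b)\}.$$

**The search** for a query $q$ moves at each node to the child of the closer pivot. It returns the closest point $\hat x_q$ of the leaf that it reaches. We write $x_q$ for the true nearest neighbor, assumed unique. The search fails exactly when some split separates $q$ from $x_q$.

## 3 THEORETICAL ANALYSIS

We first recall the conditions under study, then state the results, and then prove them in order. Balls $B(x,r)$ are closed and logarithms are natural.

### 3.1 Expansion Conditions

A *cell* is the intersection of $S$ with any number of half-spaces $H(a,b)$, $a,b\in S$, and their complements. The **strong expansion rate** is the least $\tilde c\ge1$ such that
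$$|A\cap B(x,2r)|\le\tilde c\,|A\cap B(x,r)| \tag{1}$$
for all cells $A$ with $|A|>n_0$, all $x\in A$ and all $r>0$. Read literally, the definition of Haghiri et al. also admits arbitrary subsets of half-spaces, which can only increase $\tilde c$. We follow their stated purpose of describing the possible nodes. Our lower bounds on $\tilde c$ use only nodes that the construction can actually produce.

The **query condition**, with $C>0$ and $\alpha\in(0,1]$, requires
$$\big|\{y\in A: d(q,x)\le d(q,y)\le d(q,x)+2d(q,x_q)\}\big|\le C|A|^{1-\alpha} \tag{2}$$
for all cells $A\ni x_q$ with $|A|>n_0$ and all $x\in A\setminus\{x_q\}$.

Haghiri et al. show that the height is at most $3\log(e/\epsilon)+96\tilde c^2\log(n/n_0)$ with probability $1-\epsilon$. Under (2), they show that $\mathsf P(\hat x_q\ne x_q)\le360\,C\tilde c^2n_0^{-\alpha}/\alpha$.

A *sample* consists of $n$ independent points with law $\mu$. A **patch** of dimension $D$ is an open set $U\subseteq\mathcal X$, identified homeomorphically with an open subset of $\mathbb R^D$, on which $\mu$ has a density between two positive constants. We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product in these coordinates.

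The patch is **smooth** if $\rho=d^2/2$ is $C^\infty$ near the diagonal of $U\times U$ and $g_x=\nabla_x^2\rho(x,z)|_{z=x}$ is positive definite. Then $g$ is a Riemannian metric, and we write $d_g$ for its geodesic distance. The definition covers geodesic distances on Riemannian manifolds and Euclidean distances on embedded submanifolds.

### 3.2 Main Results

The first theorem assumes nothing about the space outside one patch.

**Theorem 1 (One curved patch forces a linear rate).** *Let $(\mathcal X,d,\mu)$ contain a connected smooth patch $U$ of dimension $D\ge2$. Suppose that at least one of the following fails:*

1. *$g$ has constant sectional curvature.*
2. *Every point of $U$ has a neighborhood in which $d$ and $d_g$ answer all triplet comparisons alike.*

*Then there is $\kappa>0$ such that, for $n_0=o(n)$ and large $n$, a sample has $\tilde c\ge\kappa n$ with probability at least $1-e^{-\kappa\sqrt n}$. The bound is witnessed by a possible node of depth $D+1$.*

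Since $\tilde c\le n$ always, this order is the largest possible. In four standard families of spaces, there are only two behaviors.

**Theorem 2 (Logarithmic or linear).** *Let $D\ge2$ and $n_0=o(n)$, and take a uniform sample from a space in Table 1. With probability $1-O(1/n)$, we have $\tilde c=\Theta(\log n)$ in the listed exceptional case and $\tilde c=\Theta(n)$ in every other case. The constants depend on the space.*

*Table 1: The spaces of Theorem 2.*

| | Space | Distance | Exceptional case |
|---|---|---|---|
| (a) | closed connected Riemannian $D$-manifold | geodesic | round sphere |
| (b) | closed connected smooth hypersurface in $\mathbb R^{D+1}$ | Euclidean | round sphere |
| (c) | bounded smooth domain in $\mathbb R^D$ | Euclidean | convex domain |
| (d) | convex body in $\mathbb R^D$ | strictly convex norm, $C^1$ off $0$ | inner product norm |

**Remark.** Karger and Ruhl impose their condition only on balls that hold at least $t$ points. With $t=\lceil\log n\rceil$, inequality (8) below makes the rate $O(1)$ in the exceptional cases. In all other cases the rate is still at least $\kappa n/t$ for $t\le\kappa n$. To see this, enlarge the inner ball of Lemma 5 until it holds exactly $t$ points of the node, which is almost surely possible.

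We turn to the dependence on $\tilde c$. The set $S$ has *no ties* if $d(z,x)\ne d(z,y)$ for all $x,y,z\in S$ with $x\ne y$.

**Theorem 3 (One factor can be removed).** *Let $S$ have no ties. With probability at least $1-\epsilon$, the height is at most $\lceil3\log(1/\epsilon)+15\tilde c\log(n/n_0)\rceil$. Under (2),*
$$\mathsf P(\hat x_q\ne x_q)\le\frac{32\,C\tilde c}{\alpha}\,n_0^{-\alpha}.$$

**Theorem 4 (The other factor cannot).** *Let $c\ge2$ be a power of two, and let $M\ge1$ and $s\ge0$ be integers. There is a set of $n=2^sc^{2M}$ points with no ties, with $\tilde c\le2c$ for every leaf size, and with the following properties.*

1. *If $s=0$, then for every $n_0<n$ and $\epsilon>0$ the height exceeds $\epsilon c\log(n/n_0)$ with probability at least $1-9\epsilon$.*
2. *If $s\ge1$ and $n_0=n/2$, then for every $\alpha\in(0,1]$ some query satisfies (2) with $C=2^sn_0^{\alpha-1}$ and has $\mathsf P(\hat x_q\ne x_q)\ge Cc\,n_0^{-\alpha}/480$.*

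*Table 2: Worst-case orders without ties, for fixed $\epsilon$ and $\alpha$.*

| | Haghiri et al. (2017) | Upper and lower bound here |
|---|---|---|
| Height | $\tilde c^2\log(n/n_0)$ | $\tilde c\log(n/n_0)$ |
| Error | $C\tilde c^2n_0^{-\alpha}$ | $C\tilde c\,n_0^{-\alpha}$ |

Even the improved bounds are vacuous when $\tilde c\ge\kappa n$ and $n_0=o(n)$. The height bound then exceeds $n$. Condition (2) for $A=S$ gives $C\ge n^{\alpha-1}$, so the error bound is at least $\kappa(n/n_0)^\alpha/\alpha\ge\kappa\log(n/n_0)$. This is a limit on guarantees stated in terms of $\tilde c$. We do not claim that the tree itself performs badly on the spaces of Theorems 1 and 2.

#### 3.2.1 Proof of Theorem 1

The proof uses two lemmas, which need some terminology. Call a patch $U$ *regular* if the following hold.

- There is $L\ge1$ with $|x-z|/L\le d(x,z)\le L|x-z|$ on $U$.
- Off the diagonal, $d$ is $C^1$ and $\nabla_xd\ne0$. We put $u(x,z)=-\nabla_xd(x,z)/|\nabla_xd(x,z)|$.
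- For each $x_0\in U$ there is a homeomorphism $j$ of the unit sphere such that
$$u(x,z)-j\Big(\frac{z-x}{|z-x|}\Big)\to0\qquad\text{as }x,z\to x_0,\ x\neq z. \tag{3}$$

The *ray* from $x_0$ in the unit direction $w$ is $\Gamma=\{z\in U\setminus\{x_0\}:u(x_0,z)=j(w)\}$.

Let $a\ne b$ lie in the support of $\mu$, and put $f=f_{ab}=d(\cdot,b)-d(\cdot,a)$, so that $H(a,b)=\{f\ge0\}$. We say that $f$ has a **gap** if there are a regular patch $U$, a zero $x_0\in U$ of $f$, a ray $\Gamma$ from $x_0$ in a direction $w$, and $r>0$, such that $B(x_0,3r)$ is a compact subset of $U$ and:

- **(G1)** $\nabla f_{a'b'}(z)$ exists and is continuous in $(a',b',z)$ near $(a,b,x_0)$, and $\langle\nabla f(x_0),w\rangle<0$.
- **(G2)** $f<0$ on $\Gamma\cap B(x_0,r)$.
- **(G3)** $f(p)>0$ for some $p\in\Gamma$ with $d(x_0,p)<2r$.

In words, the ray leaves the half-space at $x_0$ and later returns to it.

**Lemma 5 (A gap isolates a point).** *Let $D\ge2$ and $n_0=o(n)$, and suppose that some $f_{ab}$ has a gap. There are $\kappa,r'>0$ such that, for large $n$, with probability at least $1-e^{-\kappa\sqrt n}$, some possible node $A$ of depth $D+1$ and some $x\in A$ satisfy*
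$$A\cap B(x,r')=\{x\},\qquad|A\cap B(x,2r')|\ge\kappa n.$$
*The same holds with depth $D$ if $\mu$ is uniform on a bounded Euclidean domain $\{f>0\}$ whose smooth defining function $f$ has a gap. In this version $U=\mathbb R^D$, and (G1) only asks for $\langle\nabla f(x_0),w\rangle<0$.*

**Lemma 6 (Patches without gaps).** *If no $f_{ab}$ has a gap, then every connected smooth patch of dimension $D\ge2$ has both properties listed in Theorem 1.*

Under the hypothesis of Theorem 1, Lemma 6 provides a gap, and Lemma 5 then gives the theorem. It remains to prove the lemmas.

*Proof of Lemma 5.* The first split will use pivots near $a$ and $b$. The next $D$ splits will cut out a thin cone around the ray, with its tip at a sample point just inside the first half-space.

*Step 1: constants independent of $n$.* Put $\xi=j(w)$ and $\langle\nabla f(x_0),w\rangle=-3\eta$. By (3) and the continuity of $j^{-1}$ and $\nabla f$, there are $\delta>0$ and a small open coordinate ball $N$ about $x_0$ such that, for $x,y,z\in N$ with $x\neq z$,
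$$|u(x,z)-\xi|<\delta\ \Longrightarrow\ \langle\nabla f(y),z-x\rangle\le-2\eta|z-x|. \tag{4}$$
The set $Y=B(x_0,r)\setminus N$ is compact. By (G2), we can decrease $\delta$ so that
$$z\in Y,\ \ |u(x_0,z)-\xi|\le2\delta\ \Longrightarrow\ f(z)\le-\delta. \tag{5}$$

Let $e_1,\dots,e_D$ be the vertices of a regular simplex centered at the origin of $\xi^\perp$. Let $v_i$ be the unit vector along $e_i-\beta\xi$, where $\beta>0$. A unit vector $v$ with $\langle v,v_i\rangle\le0$ for all $i$ has $\langle v,\xi\rangle\ge0$, and its component in $\xi^\perp$ has length $O(\beta)$. So for small $\beta$, compactness gives $\theta>0$ such that
$$\langle\xi,v_i\rangle\le-3\theta\ \text{ for all }i,\qquad\max_i\langle v,v_i\rangle\ge3\theta\ \text{ for all unit }v\text{ with }|v-\xi|\ge\delta. \tag{6}$$

Next, there are $R\ge1$ and a smaller coordinate ball $N'$ about $x_0$ such that, for $x,x'\in N'$ and $z\in B(x_0,r)$,
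$$|z-x|>R|x'-x|\ \Longrightarrow\ |u(x',z)-u(x,z)|\le\theta. \tag{7}$$
For $z$ in a small fixed neighborhood of $x_0$, this follows from (3) and the uniform continuity of $j$, with $R$ large. For the remaining $z$, it follows from the uniform continuity of $u$ on compact sets off the diagonal, with $N'$ small.

Fix $r'$ with $d(x_0,p)/2<r'<r$. Choose a small neighborhood $F$ of $p$ with $\inf_Ff>0$. Shrink $N'$ so that its closure avoids $a$ and $b$ and every $x\in N'$ satisfies

- $B(x,r')\subseteq B(x_0,r)$ and $F\subseteq B(x,2r')$;
- $|u(x,\cdot)-\xi|\le\theta$ on $F$, and $|u(x,\cdot)-u(x_0,\cdot)|\le\delta$ on $Y$.

Finally, take disjoint neighborhoods $V_a,V_b$ of $a,b$ that avoid $N'$. If they are small, then for all $a'\in V_a$ and $b'\in V_b$ the function $f'=f_{a'b'}$ satisfies $|f'-f|<\delta$ everywhere, $|\nabla f'-\nabla f|\le\eta$ on $N$, and $f'>0$ on $F$. Enlarge $L$ so that $|\nabla f'|\le L$ on $N$.

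*Step 2: a local pattern yields the node.* Suppose that $a',b'\in S$. Put
$$h=n^{-1/D},\qquad\lambda_i=(10L^2)^{-i},\qquad R'=2+R+3L/\eta.$$
A *site* is a coordinate ball of radius $R'h$ inside $N'$ whose center $o$ has $f'(o)=2Lh$. It is *good* if it contains exactly $D+1$ sample points: a point $x$ within $\gamma h$ of $o$, and for each $i$ a point $y_i$ within $\gamma h$ of $o+\lambda_ihv_i$. We take the constant $\gamma$ so small that these $D+1$ small balls are disjoint, that $\lambda_ih/2\le|y_i-x|\le2\lambda_ih$, and that the direction $\hat v_i$ of $y_i-x$ is within $\theta$ of $v_i$.

Consider a good site. The small balls lie within $h$ of $o$, so $0<f'\le3Lh$ on them. For $i<l$ we have
$$d(y_l,x)\le\frac{\lambda_ih}{5L}<\frac{3\lambda_ih}{10L}\le d(y_l,y_i).$$
Hence the pivot pairs $(a',b'),(x,y_1),\dots,(x,y_D)$ can be used in this order, provided that the nodes have more than $n_0$ points. They produce
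$$A=S\cap\{f'\ge0\}\cap H(x,y_1)\cap\dots\cap H(x,y_D).$$
As $x'$ moves along the segment from $x$ to $y_i$, the derivative of $d(x',z)$ has the sign of $-\langle u(x',z),\hat v_i\rangle$. For $z\in F$, this inner product is at most $-\theta$ by (6). So $z$ is closer to $x$ than to $y_i$, and $A\supseteq S\cap F$.

Now suppose that $z\in A\cap B(x_0,r)$ and $z\ne x$. No $y_i$ belongs to $A$, so $z$ is outside the site and $|z-x|\ge(R'-1)h$. If $|u(x,z)-\xi|\ge\delta$, then (6) and (7) give an $i$ with $\langle u(x',z),\hat v_i\rangle\ge\theta$ along the whole segment. Then $z$ is strictly closer to $y_i$ than to $x$, which is impossible. So $|u(x,z)-\xi|<\delta$.

If $z\in N$, then (4) gives $f'(z)\le3Lh-\eta|z-x|<0$. If $z\in Y$, then (5) gives $f'(z)<0$. Both contradict $z\in A$. Therefore $A\cap B(x,r')=\{x\}$.

*Step 3: a good site exists.* Reveal the sample points in $V_a\cup V_b$. With probability $1-e^{-\Omega(n)}$, both sets are hit and $n'=\Omega(n)$ points remain unrevealed. Choose $a'$ and $b'$ among the revealed points.

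By (G1), $f$ changes sign along every short segment in a fixed open family of segments parallel to $w$, lying well inside $N'$. The same holds for $f'-2Lh$ if $V_a,V_b$ were chosen small and $n$ is large. Each such segment therefore contains the center of a site, and there are $\Omega(h^{1-D})$ disjoint sites. Since $D\ge2$, we can keep $\Theta(\sqrt n)$ of them.

Reveal these sites one at a time. Each has measure $O(1/n)$, and each of its small balls has measure $\Theta(1/n)$. So, while at least $n'/2$ points remain unrevealed, the next site is good with conditional probability bounded below by a positive constant. The sites have total measure $O(n^{-1/2})$, so they receive more than $n'/2$ points with probability $e^{-\Omega(n)}$. Thus a good site exists with probability $1-e^{-\Omega(\sqrt n)}$. Also, $|S\cap F|\ge n\mu(F)/2>n_0$ with probability $1-e^{-\Omega(n)}$. This proves the first claim.

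For a domain, take $f'=f$ and omit $V_a$, $V_b$ and the first split. The sample already lies in $\{f>0\}$. The lower bound on the density was used only on $F$ and on the small balls, which lie in this set. ∎

*Proof of Lemma 6.* We have $-\nabla_x\rho(x,z)=g_x(z-x)+O(|z-x|^2)$. Hence small neighborhoods are regular patches, with $j(w)=g_{x_0}w/|g_{x_0}w|$. Define $E_x(v)$ as the point $z$ near $x$ with $-\nabla_x\rho(x,z)=g_xv$. The rays from $x$ are the curves $t\mapsto E_x(tw)$, $t>0$. We work in a small geodesically convex open set $W$ on which $E_x^{-1}$ is a diffeomorphism onto its image for every $x\in W$.

Rays agree with geodesics to second order, as is familiar from the geometry of contrast functions (Eguchi, 1992). To check this, use normal coordinates of $g$ at $x$. The symmetry of $\rho$ gives
$$\rho(y,z)=\tfrac12g_{(y+z)/2}(z-y,z-y)+O(|z-y|^4),$$
and $g_y=I+O(|y|^2)$. So the Taylor expansion of $\rho$ at the origin has no cubic terms, and $E_x(v)=\exp_x(v)+O(|v|^3)$.

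*Step 1: bisectors are totally geodesic.* For $a\ne b$ in $W$, let $\varphi=\rho(\cdot,b)-\rho(\cdot,a)$. It is $f_{ab}$ times a positive function. Its gradient at $z\in W$ is nonzero because $E_z^{-1}$ is injective.

Suppose that $\varphi(x_0)=0$ and that a vector $v$ tangent to $\{\varphi=0\}$ at $x_0$ has $\operatorname{Hess}_g\varphi(v,v)\ne0$. After exchanging $a$ and $b$ if necessary, this value is positive. Choose $v'$ with $\langle\nabla\varphi(x_0),v'\rangle=-1$, and put
$$\psi(t,\varepsilon)=\varphi\big(E_{x_0}(t(v+\varepsilon v'))\big)/t.$$
This function extends smoothly to $t=0$, with $\psi(0,\varepsilon)=-\varepsilon$ and $\partial_t\psi(0,0)=\frac12\operatorname{Hess}_g\varphi(v,v)>0$. For small $\varepsilon>0$, it is strictly increasing on a fixed short interval of $t$, and has a single zero $t_0>0$ there. Moreover, $t_0\to0$ as $\varepsilon\to0$.

The distance from $x_0$ increases strictly along this part of the ray. Let $r$ be two thirds of the distance at $t_0$, and let $p$ be a point of the ray just beyond $t_0$. In a small regular patch about $x_0$, and for small $\varepsilon$, this is a gap. Since there are no gaps, the second fundamental form of every bisector in $W$ vanishes.

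*Step 2: the comparisons are those of $d_g$.* Fix $a\in W$ and $\nu\ne0$, and let $b=a+t\nu$ with $t\to0$. Then $\varphi/t$ converges locally in $C^2$ to
$$\chi(z)=\langle\nabla_a\rho(a,z),\nu\rangle=-g_a(E_a^{-1}z,\nu),$$
whose gradient does not vanish. So $\{\chi=0\}$ is also a totally geodesic hypersurface, closed in $W$. It passes through $a$ with $g$-normal $\nu$, and hence contains every geodesic of $W$ that leaves $a$ orthogonally to $\nu$.

It follows that $\rho(\cdot,z)$ has zero derivative at $a$ in all directions orthogonal to the geodesic from $a$ to $z$. By the Gauss lemma, these are the directions tangent to the geodesic sphere about $z$. Small geodesic spheres are connected because $D\ge2$, so $\rho(\cdot,z)$ is constant on each of them. It increases strictly along short geodesics from $z$. This proves property 2.

*Step 3: the curvature is constant.* This step is the theorem of Busemann and Beem, and we include a short proof. Fix $m\in W$ and a unit vector $\nu$ at $m$. By Step 2, $\Sigma=\exp_m(\nu^\perp)$ is totally geodesic near $m$. Let $m'\in\Sigma$ have unit normal $\nu'$. For small $t>0$, the bisector of the two points $\exp_{m'}(\pm t\nu')$ is totally geodesic and tangent to $\Sigma$ at $m'$, so it contains $\Sigma$ near $m$.

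Thus the local reflection $\sigma:\exp_{m'}(t\nu')\mapsto\exp_{m'}(-t\nu')$ satisfies $d_g(z,\sigma y)=d_g(z,y)$ for all $z\in\Sigma$ near $m$. Differentiate this identity at $y\notin\Sigma$. As $z$ varies, we obtain an open set of unit covectors at $\sigma y$ that pull back to unit covectors at $y$. Quadratic forms that agree on an open cone are equal, so $\sigma$ is an isometry.

Every reflection of the tangent space at $m$ is therefore the differential of a local isometry. These reflections generate the orthogonal group, so the sectional curvature at $m$ does not depend on the plane. Its gradient at $m$ is fixed by every reflection and hence is zero. Since $m$ is arbitrary and the patch is connected, property 1 follows. ∎

#### 3.2.2 Proof of Theorem 2

We need one lemma for each side of the dichotomy.

**Lemma 7 (Non-convexity gives a gap).** *Let $U$ be a regular patch in which rays are straight and the distance from the origin of a ray increases strictly along it. Suppose that $f$ takes the signs $+,-,+$ in this order along a segment $J$, and that the closed neighborhood of $J$ of radius $3\operatorname{diam}J$ is a compact subset of $U$. Suppose that, outside finitely many submanifolds of codimension two, every zero of $f$ near $J$ has the smoothness required in (G1) and has $\nabla f\ne0$. Then $f$ has a gap. The same holds for the defining function of a Euclidean domain.*

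**Lemma 8 (Convex sets are evenly sampled).** *For a uniform sample from a convex body, with probability $1-O(1/n)$, every closed convex subset $Q$ satisfies*
$$|S\cap Q|=O(n\mu(Q)+\log n),\qquad n\mu(Q)=O(|S\cap Q|+\log n),$$
*with constants depending only on the dimension. The same holds on the round sphere for its intersections $Q$ with closed convex cones.*

**The linear cases.** It suffices to apply Theorem 1, or to find a gap and apply Lemma 5.

(a) By Theorem 1, we may assume constant curvature. A closed simply connected manifold of constant curvature is a round sphere. So the manifold is the quotient of a sphere, Euclidean space or hyperbolic space by a nontrivial discrete group of isometries acting freely. We work in this cover, where distances to $a$ and $b$ become distances to their orbits.

Let $2\ell>0$ be the least distance between two distinct points of a common orbit. Let it be attained by $a_+$ and $a_-$, with image $a$ in the quotient, and let $z$ be a midpoint. Choose $b$ at distance $\ell$ from $z$ and outside the orbit of $a_\pm$. By minimality and the triangle inequality, all points of both orbits are at distance at least $\ell$ from $z$. Thus $f_{ab}(z)=0$.

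Let $z_\pm$ lie at a small distance $\varepsilon$ from $z$ on the geodesic toward $a_\pm$. Its distance to $a_\pm$ is $\ell-\varepsilon$. Its distance to any point of the orbit of $b$ is strictly larger, since equality in the triangle inequality would force that point to be $a_\pm$. Moving $b$ slightly toward $z$ gives $f_{ab}(z)<0<f_{ab}(z_\pm)$.

Take projective coordinates near $z$, in which geodesics are straight. At a zero of $f_{ab}$ with exactly two nearest points in the union of the two orbits, $f_{ab}$ is a difference of two smooth distance functions with distinct gradients. This description persists under small changes of $a$ and $b$. Every other zero is equidistant from three distinct points, so those near $z$ lie in finitely many submanifolds of codimension two. Lemma 7 applies.

(b) By Theorem 1, we may assume property 2. A geodesic of length $t$ in the unit direction $v$ has chord length $t-\mathrm{II}(v,v)^2t^3/24+O(t^4)$, where $\mathrm{II}$ is the second fundamental form. So $|\mathrm{II}(v,v)|$ does not depend on $v$, and by continuity neither does $\mathrm{II}(v,v)$. All points are therefore umbilic, and a closed connected umbilic hypersurface is a round sphere. The same computation shows that any patch of a hypersurface with a non-umbilic point, such as the Swiss roll, gives a linear rate.

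(c) Write the domain as $\{f>0\}$, with $f$ smooth and $0$ a regular value. If it is not convex, some segment has $f>0$ at its ends and $f\le0$ at an interior point. A small translation makes the latter inequality strict. Lemma 7 applies.

(d) The interior of the body is a regular patch with straight rays. Here $j$ is the normalized gradient of the norm, which is a homeomorphism by smoothness and strict convexity. At a zero $z$ of $f_{ab}$, the vectors $z-a$ and $z-b$ are distinct and have the same norm, so $\nabla f_{ab}(z)\ne0$.

Consider $f_{ab}$ on all of $\mathbb R^D$. If both $\{f_{ab}>0\}$ and $\{f_{ab}<0\}$ are convex, they are opposite open half-spaces, since their union is dense. If this holds for all $a,b$, then $\|x+y\|=\|x-y\|$ implies $\|tx+y\|=\|tx-y\|$ for all real $t$. By a theorem of James (1945), this implication holds only for inner product norms. For any other norm, some $\{f_{ab}>0\}$ is therefore not convex, and we obtain the signs $+,-,+$ as in (c). Scale and translate the configuration into the interior of the body, and apply Lemma 7.

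**The logarithmic cases.** A linear map reduces an inner product norm to the Euclidean one. In a Euclidean convex body, almost surely every cell is $A=S\cap Q$ for a closed convex subset $Q$. For $x\in A$, dilation about $x$ gives $\mu(Q\cap B(x,2r))\le2^D\mu(Q\cap B(x,r))$. Lemma 8 then yields
$$|A\cap B(x,2r)|=O\big(|A\cap B(x,r)|+\log n\big), \tag{8}$$
so $\tilde c=O(\log n)$.

On the sphere, $Q$ is an intersection of hemispheres. Let $Q_t$ be its part within angle $t$ of $x$. Polar coordinates about $x$ give $\mu(Q_{\lambda t})\le\lambda^D\mu(Q_t)$ for $\lambda\ge1$. Doubling a geodesic or chordal radius multiplies the angular radius $t$ by at most $\pi$. If $t\le1/2$, apply Lemma 8 to $Q_t$ and $Q_{\pi t}$. Otherwise apply it to $Q_{1/2}$ and $Q=Q_\pi$. In both cases (8) follows.

The matching lower bound is attained at the root. Choose $r$ so that an interior ball of radius $r$ has measure $(\log n)/(4n)$, and fix $\lceil\sqrt n\rceil$ disjoint interior balls $B(o,1.5r)$. Call such a ball good if $B(o,r)$ contains exactly one sample point $x$, this point lies in $B(o,0.1r)$, and $B(o,1.5r)\setminus B(o,r)$ contains at least half its expected number of points.

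Reveal the balls one at a time. While at least $0.9n$ points remain, each is good with conditional probability at least $n^{-1/4-o(1)}$. So some ball is good with probability $1-O(1/n)$. Then $B(x,0.9r)$ contains one sample point and $B(x,1.8r)$ contains $\Omega(\log n)$. This proves Theorem 2, given the two lemmas.

*Proof of Lemma 7.* Project along $J$ onto a hyperplane. The exceptional submanifolds have a null image. The rest of the zero set is a $C^1$ hypersurface, and by Sard's theorem the critical values of its projection are also null. So some small translate of $J$ keeps the signs $+,-,+$ and meets the zero set only transversally, at smooth points.

On this translate, let $(x_0,x_1)$ be the maximal interval around the negative point on which $f<0$. Take the ray from $x_0$ through $x_1$, put $r=\frac23d(x_0,x_1)$, and let $p$ lie just beyond $x_1$. ∎

*Proof of Lemma 8.* For a class of sets of fixed VC dimension, the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Section 5.1) give the following with probability $1-O(1/n)$. For every set $E$ in the class, each of $|S\cap E|$ and $n\mu(E)$ is at most twice the other plus $O(\log n)$.

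Apply this to ellipsoids. By John's theorem, a convex body $Q\subseteq\mathbb R^D$ lies between two ellipsoids whose volumes differ by a factor $D^D$, and both claims follow. A convex set without interior lies in a hyperplane, and almost surely no hyperplane contains more than $D$ sample points. For the sphere, give the sample points independent radii that make them uniform in the unit ball of $\mathbb R^{D+1}$, and use the first part. ∎

#### 3.2.3 Proof of Theorem 3

We sharpen Lemmas 5–7 of Haghiri et al. (2017). Consider a non-leaf node $A$ of size $m$, with pivots $a,b$ at distance $r$. The child of $a$ contains $A\cap B(a,r/2)$, so it has at least $|A\cap B(a,r)|/\tilde c$ points. As there are no ties, $|A\cap B(a,r)|$ is uniform on $\{2,\dots,m\}$, and the same statements hold for $b$. So, with probability at least $1/2$, both children have at least $m/(4\tilde c)$ points. Call such a split *balanced*. It multiplies the node size by at most $e^{-1/(4\tilde c)}$.

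If a point $z$ lies in a non-leaf node at depth $h$, then the number $Z$ of balanced splits above that node is less than $4\tilde c\log(n/n_0)$. Each split multiplies $e^{-Z}$ by at most $(1+e^{-1})/2\le e^{-1/3}$ in conditional expectation. So this event has probability at most $(n/n_0)^{4\tilde c}e^{-h/3}$. If the height exceeds $h$, the event occurs for more than $n_0$ points. By Markov's inequality, that has probability at most $(n/n_0)^{5\tilde c}e^{-h/3}$, which gives the height bound.

Suppose next that a split sends $q$ to the pivot $x$ and $x_q$ to the pivot $y$. Then $x\ne x_q$, and the triangle inequality puts $y$ in the set counted in (2). A node of size $m$ containing $x_q$ therefore separates $q$ from $x_q$ with probability at most $2Cm^{-\alpha}$.

The path of $x_q$ leaves the size range $(e^in_0,e^{i+1}n_0]$ after at most $5\tilde c$ balanced splits. It thus spends at most $10\tilde c$ steps there in expectation. Summing over $i\ge0$ gives
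$$\mathsf P(\hat x_q\ne x_q)\le\frac{20\,C\tilde c\,n_0^{-\alpha}}{1-e^{-\alpha}}\le\frac{32\,C\tilde c}{\alpha}\,n_0^{-\alpha}.\qquad∎$$

#### 3.2.4 Proof of Theorem 4

Given an ordered list of binary tests $\tau_1,\tau_2,\dots$ that separates the points of a set, define
$$d(x,y)=\sum_i8^{-i}\,\mathbf 1\big(\tau_i(x)\ne\tau_i(y)\big).$$
This is a version of the XOR metric of Maymounkov and Mazières (2002). Each weight exceeds the sum of all later weights. Hence there are no ties, and two pivots split the whole set according to the first test on which they differ.

Let $c=2^k$ and $G=\{0,1\}^k\times\{1,\dots,c\}$, so that $|G|=c^2$. The *level* of $(z,a)\in G$ is the position of the first $1$ in $z$, or $k+1$ if $z=0$. A *block* consists of all points with a given level and a given label $a$. Order the blocks by level and then by label. The tests on $G$ are the indicators of the blocks in this order, followed by the bits $z_1,\dots,z_k$. Although $G$ has only $c^2$ points, it has about $c\log_2c$ blocks, and a typical split removes just one of them.

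Put $S=G^M\times\{0,1\}^s$. List the tests factor by factor, ending with the last $s$ bits. Let $o$ be the point whose components in $G$ all lie in the last block and whose last $s$ bits are zero.

**Lemma 9 (Expansion of the example).** *Inequality (1) holds with constant $2c$ in every cell of $S$.*

**Lemma 10 (A long path).** *If $s=0$, the leaf containing $o$ has depth at most $T$ with probability at most $9T/(c\log(n/n_0))$.*

These lemmas give the bound on $\tilde c$ and part 1 of the theorem.

For part 2, call a set of $2^s$ points with the same component in $G^M$ a *class*. Let $\bar o$ be $o$ with its last $s$ bits flipped, and put $\lambda=d(o,\bar o)$, which is the diameter of each class. Define
$$d(q,x)=\begin{cases}\lambda+d(o,x)&\text{if }x\text{ is in the class of }o,\\ d(\bar o,x)&\text{otherwise.}\end{cases}$$
This extends the metric. Indeed, $d(q,\cdot)\ge d(\bar o,\cdot)$ gives $d(x,y)\le d(q,x)+d(q,y)$. The function $d(q,\cdot)$ is $1$-Lipschitz inside the class of $o$ and outside it. For $x$ inside and $y$ outside,
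$$0\le d(q,y)-d(q,x)\le d(\bar o,y)-d(\bar o,x)\le d(x,y).$$

The nearest neighbor of $q$ is $o$, at distance $\lambda$. The contributions of $G^M$ to $d(o,x)$ differ by more than $7\lambda$ between classes, and $d(q,x)$ exceeds this contribution by at most $2\lambda$. So the set in (2) lies in one class, and its size is at most $2^s\le C|A|^{1-\alpha}$. For the same reason, $q$ follows $o$ whenever the pivots are in different classes.

Call a split *fine* if its pivots share a class. If this is not the class of $o$, then $q$ follows $\bar o$ and is separated from $o$. Until the first fine split, the node of $o$ is a union of classes and evolves as in the case $s=0$. If it has $m>n/2$ points, the next split is fine with probability
$$\frac{2^s-1}{m-1}\in\Big[\frac{2^s}{2n},\ \frac2{c^2}\Big].$$
Such a node has at least three classes, so a fine split separates $q$ from $o$ with conditional probability at least $2/3$.

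For each integer $0\le t\le c/40$, Lemma 10 shows that the path reaches a non-leaf node at depth $t$, with no earlier fine split, with probability at least $1-9/(40\log2)-1/40>1/2$. Summing over the depth of the first fine split gives
$$\mathsf P(\hat x_q\ne x_q)\ge\frac c{40}\cdot\frac12\cdot\frac{2^s}{2n}\cdot\frac23=\frac{Cc\,n_0^{-\alpha}}{480}.$$
This proves the theorem, given the two lemmas.

*Proof of Lemma 9.* Fix a cell $A$ and $x\in A$. Let $P_i$ consist of the points of $A$ that agree with $x$ on the first $i$ tests, with $P_i=\{x\}$ beyond the last test. Given $r$, take the least $i\ge0$ with $8^{-i}/7\le r$. Then $P_i\subseteq B(x,r)$. If $i=0$ we are done, and otherwise $A\cap B(x,2r)\subseteq P_{i-1}$. It suffices to show that $|P_{i-1}|\le2c|P_i|$.

Cells are products, so this ratio can be computed in the factor to which test $i$ belongs. In a factor $G$, a cell is a union of blocks with $z$ restricted to a subcube $Q$. There are four kinds of test.

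- The indicator of a block before that of $x$ removes at most $c/2$ points and leaves at least one.
- The indicator of the block of $x$, of level $l$, acts on at most $c|Q'|$ points, where $Q'=\{z\in Q:z_1=\dots=z_{l-1}=0\}$. It leaves at least $|Q'|/2$.
- The indicator of a later block removes nothing.
- A bit test acts on a subcube and leaves at least half of it. This also covers the last $s$ bits.

In each case the ratio is at most $2c$. ∎

*Proof of Lemma 10.* A split acts on the first factor in which the pivots differ. Given this factor, the two components are a uniform pair of distinct points from that factor of the node. If they are in different blocks, the earlier block is *removed* from the node of $o$. Otherwise their first differing bit is *fixed* to zero.

Within a factor, call a level $i\le k$ *intact* if bit $i$ is not fixed and at most $c/2$ of its blocks have been removed. Each remaining block of such a level has $b_i$ points, where $\log_2b_i$ is the number of unfixed bits after $i$. Call a split a *hit* if it fixes the bit of an intact level.

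Every split is a hit with conditional probability at most $2/c$. To see this, condition on the component $x$ of the first pivot. An intact level $i$ can be hit only if the level of $x$ is less than $i$. In that case exactly $b_i$ choices of the second component hit it, while level $i$ itself supplies at least $cb_i/2$ choices. The levels are disjoint, so summing over $i$ proves the claim.

Suppose that a factor has undergone $t$ removals and $t'$ hits, and put $\omega=t'+2t/c$. The number $l$ of its non-intact levels is at most $\omega$. We claim that the factor retains at least a fraction $8^{-\omega}$ of $G$.

- If $l=k$, the fraction is at least $1/|G|=4^{-k}$.
- If $1\le l<k$, the first intact level has at least $c/2$ blocks of size at least $2^{k-l-1}$. The fraction is at least $2^{-l-2}\ge8^{-l}$.
- If $l=0$, no bit is fixed. The removed fraction $y$ is at most $t/(2c)$, and it is at most $3/4$ because level $1$ is intact. Hence $1-y\ge8^{-y}\ge8^{-\omega}$.

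Follow $o$ for at most $T$ splits, stopping at a leaf. The sum of $\omega$ over the factors has expectation at most $4T/c$. At a leaf, this sum is at least $\log(n/n_0)/\log8$. Markov's inequality and $4\log8<9$ finish the proof. ∎

**Remark.** The same metric bears on the question of Haghiri et al. about erroneous answers. On $S=\{0,1\}^s$ alone we have $\tilde c\le2$, and for $q\in S$ a comparison $d(q,x)\le d(q,y)$ reveals one bit of $q$. Suppose that answers are flipped independently with a fixed probability in $(0,1/2)$. Computing even the parity of $s$ bits with success probability $2/3$ then requires $\Omega(s\log s)$ queries (Feige et al., 1994). So any search by comparisons of this form needs $\Omega(\log n\log\log n)$ of them, which is the order that Karbasi et al. (2012) achieve by repetition.

## 4 CONCLUSIONS

For data without ties, the height and error bounds of the comparison tree can be improved by exactly one factor of $\tilde c$. The larger obstacle is the size of $\tilde c$ itself. For samples from a smooth space of dimension at least two, it is linear unless the triplet comparisons are locally those of a space of constant curvature. Even then, nontrivial topology or a non-convex boundary can make it linear. A guarantee for general manifold data must therefore discount unlikely nodes or use a different parameter.

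Several questions remain. Our argument does not cover norms with corners or flat faces, such as $\ell_1$ and $\ell_\infty$. Theorem 3 does not cover ties, and we have not shown that its factor $1/\alpha$ is needed. Finally, our witnesses are possible nodes rather than typical ones, and it would be useful to know the largest expansion rate among the nodes of the tree that is actually drawn.
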